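# Sequencing Arrivals under High Overtime Cost: An Arcsine Law and the U-Shape Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the order in which a single doctor should see $n$ patients, when each slot equals the mean service duration. Kong, Lee, Teo and Zheng conjectured that under a high overtime cost the optimal order is U-shaped, with the most variable patients at the two ends of the session. For independent symmetric durations, with bounded fourth moments and variances bounded below, we determine the minimum expected overtime up to an additive $o(1)$ as $n\to\infty$. It equals the Brownian value minus an arcsine-weighted average of the patients' overshoot constants. If the overtime cost grows faster than $n^{3/2}$, every optimal sequence is asymptotically U-shaped in these constants, which need not be ordered as the variances are. The exponent $3/2$ is sharp.

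We also examine the conjecture in its exact form. It holds for every $n$ when the durations are independent and Laplace distributed. It fails for large $n$ in every scale family with a density, a finite fourth moment and nonzero skewness, and it fails with five exponential patients. It is also false in the mean–covariance model from which it arose, as shown by four patients with equal means, three of whom are highly variable.

## 1 Introduction

Clinics and operating theaters often book each case for its average duration. The remaining decision is the order of the cases. The usual advice is the smallest-variance-first (SVF) rule, which limits the delay that an unpredictable patient passes on to others.

This advice is less convincing when the main expense is overtime. Kong et al. (2013, working paper version, Section 7.1) solved small instances of a copositive model in which overtime cost far more than waiting. They found the variable patients at both ends of the session, and conjectured that this U-shape is general.

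The question is hard because the standard approximation cannot see it. If $V$ is the total variance of the durations, the Brownian approximation gives an expected overtime of $\sqrt{2V/\pi}$ for every order. The effect of sequencing lies in the error of this approximation. That error depends both on where each type of patient is placed and on how the types are interleaved.

We are therefore led to two questions. Which feature of a patient's distribution decides the best position? And when is the resulting sequence U-shaped?

### 1.1 Contributions

Our main result is a second-order theory of sequencing for independent durations with bounded fourth moments and variances bounded below. For sequences made of long blocks of similar patients, we find the constant term of the expected overtime. For symmetric durations, we prove that the same expression is an asymptotic lower bound for every sequence, so that interleaving cannot help (Theorem 1).

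In the symmetric case this reduces the search over $n!$ orders to a rearrangement problem. Each patient has an index $\rho$, the mean residual idle period of a queue fed by copies of that patient. Expected overtime is minimized, up to $o(1)$, by a sequence with the large indices at the two ends (Theorem 2). In a scale family $\rho$ is proportional to the standard deviation, so this proves an asymptotic form of the conjecture for normal, uniform and symmetric two-point durations. For two classes whose variances and indices are ordered alike, we obtain the whole transition from SVF to the U-shape (Corollary 1).

We then turn to the exact conjecture. We prove it for Laplace durations, with any number of patients and any variances (Theorem 3). We disprove it for every scale family with a density, a finite fourth moment and nonzero skewness (Theorem 4), and for the model of Kong et al. (Theorem 5). The exact statement for normal durations is not settled here.

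## 2 Literature Review

Weiss (1990) and Gupta (2007) proved that SVF is optimal for two patients under distributional conditions. Kong et al. (2016) showed that its optimality depends on the number of patients and on skewness. Jafarnia-Jahromi & Jain (2020) showed that no index rule is exactly optimal in general, and Mak et al. (2015) proved SVF optimal, under a mild condition, when only marginal moments are known. For mean-based slots, the strongest results we know are those of de Kemp et al. (2021). They bound the approximation ratio of SVF under a dilation ordering, and show that the ratio tends to one as $n$ grows. These bounds concern the leading term of the cost and do not identify the order that minimizes overtime.

The index $\rho$ is the overshoot constant in the corrected diffusion approximations of Siegmund (1979). Comtet & Majumdar (2005) computed the constant term of the expected maximum for identically distributed symmetric steps. Keener (2013) derived such corrections by a telescoping argument, of which Proposition 1 is a variant. Denisov et al. (2018) obtained first-order passage asymptotics for non-identical steps. What we add is control of the constant term over all orders of non-identical steps.

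Three further ideas are borrowed. Proposition 4 is in the spirit of the reflection positivity estimates of Fröhlich et al. (1978). Theorem 2 uses a quantitative Hardy–Littlewood rearrangement inequality. Appendix I uses a case of Krein's resolvent formula.

## 3 The Model

We assume that: (1) One doctor sees $n$ punctual patients in the booked order. (2) Each slot equals the patient's mean duration. (3) Waiting costs $1$ and overtime costs $w$ per unit of time. (4) Durations are independent, except in Section 6.2. As is customary, we admit laws such as the normal that approximate nonnegative durations.

Fix a sequence $\sigma$. Let $Z_i$ be the duration of the $i$th patient minus its mean, with law $F_i$, variance $m_i$ and third moment $\kappa_i$. Put $S_i=Z_1+\dots+Z_i$, $t_i=m_1+\dots+m_i$ and $V=t_n$. Waiting times and idle periods satisfy
$$W_1=0,\qquad W_{i+1}=(W_i+Z_i)^+,\qquad I_i=(-W_i-Z_i)^+ .$$
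The overtime is $W_{n+1}=\max_{0\le k\le n}(S_n-S_k)$, and the total cost is
$$TC_w(\sigma)=\sum_{i=1}^n\mathbb E W_i+w\,\mathbb E W_{n+1}.$$

A sequence is *U-shaped* if its variances are first nonincreasing and then nondecreasing. Monotone sequences are included. The conjecture asserts that, for given patients and all large $w$, the optimal sequence is U-shaped. Since there are finitely many sequences, every optimal sequence minimizes expected overtime once $w$ is large.

For the asymptotic results, fix $K\ge1$ and let
$$\mathcal F=\{F:\ \mathbb EZ=0,\ \mathbb EZ^2\ge 1/K,\ \mathbb EZ^4\le K\}.$$
This set is compact in the Lévy metric, and the first three moments are continuous on it. Constants $C$ depend only on $K$. A family of sequences with $n\to\infty$ is *slowly varying* if
$$\frac1n\sum_{i<n}\operatorname{dist}(F_i,F_{i+1})\to0.$$
This holds, for instance, if the law changes at only $o(n)$ positions.

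Let $H$ be the first positive idle period when all patients have law $F$. A finite third moment implies $\mathbb EH^2<\infty$ (Lai 1976). The *overshoot index* of $F$ is
$$\rho(F)=\frac{\mathbb EH^2}{2\,\mathbb EH}.$$
It equals $0.5826\ldots\times\sqrt m$ for the normal law of variance $m$, and $\sqrt{m/2}$ for the Laplace law. It equals $a/2$ for any nondegenerate symmetric law on $\{-a,0,a\}$.

We measure position by the fraction of the variance already served. For $\tau\in(t_{i-1}/V,t_i/V]$, put $m(\tau)=m_i$, $\rho(\tau)=\rho_i=\rho(F_i)$ and $\lambda(\tau)=\kappa_i/(3m_i)$. Define
$$J(\sigma)=\int_0^1\big(\rho(\tau)+\tau\lambda(\tau)\big)\,\alpha(\tau)\,d\tau,\qquad \alpha(\tau)=\frac1{\pi\sqrt{\tau(1-\tau)}} .$$

## 4 The Arcsine Law

All laws in this section belong to $\mathcal F$. We first express the overtime through the squared idle periods. We then evaluate these for slowly varying sequences, and bound them for arbitrary symmetric ones.

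**Notations**

Functions are defined on $[0,\infty)$ unless stated otherwise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\infty)$. Write $\iota(x)=x$, and let $\mathcal N$ be a standard normal variable. For $Z\sim F$, define
$$T_Fg(x)=\mathbb E[g(x-Z);\,Z\le x],\qquad k_F(x)=\mathbb E(-Z-x)^+,\qquad \ell_F(x)=\mathbb E(Z-x)^+ .$$
The operator $T_F$ preserves nonnegativity and is a contraction on $L^2$. Moreover $T_F\iota=\iota+\ell_F$. A subscript $i$ stands for $F_i$.

Let $f_i(x)=\mathbb P(W_{i+1}\le x)$. Then $f_0=1$, $f_i=T_if_{i-1}$, and integration by parts gives
$$\mathbb EI_i^2=2\langle f_{i-1},k_i\rangle. \tag{1}$$
Let $u_i(x)=\mathbb P(\sqrt{t_i}\,|\mathcal N|\le x)$, $c_i=u_i'(0)=\sqrt{2/(\pi t_i)}$ and $d_i=f_i-u_i$.

We use the following theorem of Arak (1974). Take $i$ independent centered steps with absolute third moments $\gamma_k$ and cumulative variances $B_k^2$. Let $\varrho_k=\max_{l\le k}\gamma_l/(B_l^2-B_{l-1}^2)$. At $x\ge0$, the distribution functions of the maximal partial sum and of $B_i|\mathcal N|$ differ by at most an absolute constant times
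$$\sum_{k\le i}\frac{x+\varrho_k}{x+\varrho_k+B_k}\cdot\frac{B_i\gamma_k}{(B_k^2+x^2)(B_i+x)(B_i^2-B_{k-1}^2)^{1/2}} .$$
For laws in $\mathcal F$, the $k$th term is at most $C(1+x)(x^2+k)^{-3/2}(i-k+1)^{-1/2}$. We apply this to $Z_i,\dots,Z_1$ and split the sum at $k=i/2$, obtaining
$$\sup_x|d_i(x)|\le C/\sqrt i,\qquad f_i(x)\le C(1+x)/\sqrt i. \tag{2}$$
With $\psi(x)=\mathbb E((-Z_i-x)^+)^p$, we have $\mathbb EI_i^p=-\int f_{i-1}\psi'$. Hence
$$\mathbb EI_i^p\le C/\sqrt i,\qquad p=1,2,3. \tag{3}$$

### 4.1 From Overtime to Idle Periods

**Proposition 1** *With $r_i=V-t_i$,*
$$\mathbb EW_{n+1}=\sqrt{\frac{2V}\pi}-\sum_{i<n}\frac{\mathbb EI_i^2}{\sqrt{2\pi r_i}}-\sum_{i<n}\frac{\kappa_i}{3\pi V}\sqrt{\frac{t_i}{r_i}}+O\Big(\frac{\log n}{\sqrt n}\Big).$$

**Proof.** Let $v_r(x)=\mathbb E|x+\sqrt r\,\mathcal N|$ on $\mathbb R$. Since $v_r$ is even, telescoping $\mathbb Ev_{r_i}(W_{i+1})$ gives $\mathbb EW_{n+1}-\sqrt{2V/\pi}=\sum_{i\le n}(Q_i-P_i)$, where
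$$P_i=\mathbb E[v_{r_i}(I_i)-v_{r_i}(0)],\qquad Q_i=\mathbb E[v_{r_i}(W_i+Z_i)-v_{r_i}(W_i+\sqrt{m_i}\,\mathcal N)].$$
Both $P_n$ and $Q_n$ are $O(n^{-1/2})$ by (3). Indeed, $Q_n/2$ is the difference of the mean idle periods caused by $Z_n$ and by $\sqrt{m_n}\,\mathcal N$, and the proof of (3) covers both.

Let $i<n$ and $r=r_i\ge1/K$. The function $v_r''$ is twice the $N(0,r)$ density, and $|v_r'''|\le C/r$. By (3),
$$P_i=\mathbb EI_i^2/\sqrt{2\pi r}+O(i^{-1/2}r^{-1}).$$
Taylor's formula gives
$$\Big|Q_i-\frac{\kappa_i}6\,\mathbb Ev_r'''(W_i)\Big|\le C\sup_y\mathbb E|v_r''''(W_i+y)| .$$
By (2), replacing $W_i$ by $\sqrt{t_i}\,|\mathcal N|$ changes the expectation of a function by at most $Ci^{-1/2}$ times its total variation. The total variations of $v_r'''$ and $|v_r''''|$ are $O(1/r)$. Also $\int|v_r''''|=O(1/r)$, and the density of $\sqrt{t_i}\,|\mathcal N|$ is at most $c_i$. Finally, a Gaussian integral gives
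$$\mathbb Ev_r'''(\sqrt{t_i}\,|\mathcal N|)=-\frac2{\pi V}\sqrt{t_i/r}.$$
Thus $Q_i=-\kappa_i\sqrt{t_i/r}/(3\pi V)+O(i^{-1/2}r^{-1})$. The errors sum to $O(\log n/\sqrt n)$. ∎

### 4.2 Local Behavior of the Queue

The next result shows that, near zero, $f_i/c_i$ depends mainly on the last few patients.

**Proposition 2** *For $1\le j\le i/2$ and $x\ge0$,*
$$\big|f_i(x)/c_i-T_iT_{i-1}\cdots T_{i-j+1}\iota(x)\big|\le C(1+x)^2\big(j^{-1/2}+j\,i^{-1/2}\big).$$

**Proof.** We have $|u_{i-j}''|\le C/i$ and $|c_{i-j}-c_i|\le Cj\,i^{-3/2}$. Together with (2), these give
$$|f_{i-j}(y)-c_iy|\le C\big(i^{-1/2}+(y^2+j)/i\big).$$
Apply $T_i\cdots T_{i-j+1}$. By (2), it maps the function $1$ to at most $\min\{1,C(1+x)/\sqrt j\}$. It maps $y^2$ to at most $x^2+Cj$. Now divide by $c_i$. ∎

**Proposition 3** *The index $\rho$ is bounded and continuous on $\mathcal F$. For a law $F$ of variance $m$,*
$$m\rho(F)=2\langle k_F,\iota\rangle+2\sum_{l\ge0}\langle k_F,T_F^l\ell_F\rangle. \tag{4}$$
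*For slowly varying sequences, $n^{-1}\sum_i|\mathbb EI_i^2/c_i-m_i\rho_i|\to0$.*

**Proof.** For laws $G_0,\dots,G_j$ in $\mathcal F$, put
$$\Theta_j(G_0,\dots,G_j)=2\langle k_{G_0},T_{G_1}\cdots T_{G_j}\iota\rangle=2\langle k_{G_0},\iota\rangle+2\sum_{l=1}^j\langle k_{G_0},T_{G_1}\cdots T_{G_{l-1}}\ell_{G_l}\rangle .$$
The functions $k_G$ and $\ell_G$ are pointwise continuous in $G$ and at most $C(1+x)^{-3}$. The map $G\mapsto T_G$ is strongly continuous on $L^2$, by Plancherel's theorem. Hence $\Theta_j$ is uniformly continuous. By (1) and Proposition 2, for $i>2j$,
$$\big|\mathbb EI_i^2/c_{i-1}-\Theta_j(F_i,F_{i-1},\dots,F_{i-j})\big|\le C(j^{-1/2}+j\,i^{-1/2}). \tag{5}$$

First let all laws equal $F$. Then (5) shows that $\mathbb EI_i^2/c_i$ has a limit $\Theta(F)$, and that $|\Theta(F)-\Theta_j(F,\dots,F)|\le C/\sqrt j$. So $\Theta$ is continuous and equals the right side of (4).

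Proposition 1 and (3) give $\sum_{i\le n}\mathbb EI_i=\mathbb EW_{n+1}\sim\sqrt{2nm/\pi}$. Therefore
$$\frac{\sum_{i\le n}\mathbb EI_i^2}{\sum_{i\le n}\mathbb EI_i}\to\frac{2\Theta(F)}m .$$
The positive idle periods $H_1,H_2,\dots$ are independent copies of $H$. Let $\nu$ index the first one after patient $n$. By Wald's identity, $\sum_{i\le n}\mathbb EI_i^p=\mathbb E\nu\,\mathbb EH^p-\mathbb EH_\nu^p$ for $p=1,2$. The last term is $o(\mathbb E\nu)$, since it is at most $M+\mathbb E\nu\,\mathbb E(H^p-M)^+$ for every $M$. The displayed ratio thus also tends to $2\rho(F)$. This proves (4) and the continuity of $\rho$.

Now take a slowly varying family and fix $j$ and $\delta>0$. For all but $o(n)$ indices $i$, the laws $F_{i-1},\dots,F_{i-j}$ are within $\delta$ of $F_i$. Use (5) at these indices and (3) at the others. Let $n\to\infty$, then $\delta\to0$, then $j\to\infty$. ∎

### 4.3 Arbitrary Interleaving

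In a general sequence, $\mathbb EI_i^2$ can exceed $c_im_i\rho_i$. For symmetric laws we show that any excess is paid for by a decrease in $\|d_i\|^2$. This potential is the same for all laws, so it telescopes along any order.

**Proposition 4** *If $F_i$ is symmetric and $i\ge2$, then*
$$c_{i-1}\,\mathbb EI_i^2\le c_{i-1}^2m_i\rho_i+\|d_{i-1}\|^2-\|d_i\|^2+Ci^{-9/8}.$$
*Moreover, $\|d_i\|^2\le Ci^{-1/4}$ for every $i\ge1$.*

**Proof.** By (2) and Kolmogorov's inequality, $|d_i(x)|\le\min\{C/\sqrt i,\ t_i/x^2\}$. Splitting the integral at $x=i^{3/4}$ proves the second claim.

Write $T=T_i$, $k=k_i$ and $c=c_{i-1}$. By symmetry, $T$ is self-adjoint and $\ell_i=k$. Let $\mathcal E=\sum_{l\ge0}\langle k,T^lk\rangle$, so that $m_i\rho_i=2\langle k,\iota\rangle+2\mathcal E$ by (4).

For $0<\theta<1$, put $h=c(1-\theta T)^{-1}k$. For every $d\in L^2$ we have $\theta Td+ck=h+\theta T(d-h)$. Expanding the squares yields
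$$2c\langle d,k\rangle+\|\theta Td+ck\|^2-\|d\|^2=2c\langle h,k\rangle+\|\theta T(d-h)\|^2-\|d-h\|^2 .$$
The right side is at most $2c^2\mathcal E$. Letting $\theta\to1$, we obtain
$$2c\langle d,k\rangle\le2c^2\mathcal E+\|d\|^2-\|Td+ck\|^2. \tag{6}$$

Extend $u=u_{i-1}$ to an odd function on $\mathbb R$. Then $d_i=Td_{i-1}+ck+e$, where
$$e(x)=\mathbb E\big[u(x-Z_i)-u(x-\sqrt{m_i}\,\mathcal N)\big]+\mathbb E\big[u((Z_i-x)^+)-c\,(Z_i-x)^+\big].$$
By Taylor's formula and Minkowski's inequality, the first term has norm at most $C\|u'''\|_{L^2(\mathbb R)}\le Ci^{-5/4}$. The second has norm at most $C/i$, because $|u(y)-cy|\le Cy^2/i$. Hence
$$\|Td_{i-1}+ck\|^2\ge\|d_i\|^2-2\|d_i\|\,\|e\|\ge\|d_i\|^2-Ci^{-9/8}.$$
Finally, (1) and $u\le c\iota$ give $c\,\mathbb EI_i^2\le2c\langle d_{i-1},k\rangle+2c^2\langle\iota,k\rangle$. Apply (6) with $d=d_{i-1}$. ∎

These propositions combine into our main result.

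**Theorem 1** *Let the durations be independent, with centered laws in $\mathcal F$, and let $n\to\infty$.*

*(a) Uniformly over sequences, $\mathbb EW_{n+1}=\sqrt{2V/\pi}+O(1)$.*

*(b) For slowly varying sequences, $\mathbb EW_{n+1}=\sqrt{2V/\pi}-J(\sigma)+o(1)$.*

*(c) If the laws are symmetric, then uniformly over all sequences,*
$$\mathbb EW_{n+1}\ge\sqrt{2V/\pi}-J(\sigma)-o(1).$$

**Proof.** By (3), the $i$th summands in Proposition 1 are $O((i(n-i))^{-1/2})$. This proves (a). It also shows that the indices outside $[\varepsilon n,(1-\varepsilon)n]$ contribute $O(\sqrt\varepsilon)$, as they do to $J$.

For the remaining indices, put $\tau_i=t_i/V$ and note that
$$\frac{c_im_i\rho_i}{\sqrt{2\pi r_i}}+\frac{\kappa_i}{3\pi V}\sqrt{\frac{t_i}{r_i}}=\frac{m_i}V\big(\rho_i+\tau_i\lambda(\tau_i)\big)\alpha(\tau_i).$$
These terms form a Riemann sum for $J$, so (b) follows from Proposition 3.

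For (c), multiply the inequality of Proposition 4 by
$$\omega_i=\frac1{c_{i-1}\sqrt{2\pi r_i}}=\frac12\sqrt{t_{i-1}/r_i},$$
and sum over $\varepsilon n\le i\le(1-\varepsilon)n$. The weights are increasing and at most $C/\sqrt\varepsilon$. Summation by parts gives
$$\sum_i\omega_i\big(\|d_{i-1}\|^2-\|d_i\|^2\big)\le\max_i\omega_i\cdot\max_i\|d_{i-1}\|^2\to0 .$$
Also $\sum_i\omega_i\,i^{-9/8}\to0$ and $c_{i-1}/c_i\to1$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## 5 Model Analysis

### 5.1 Structure of Optimal Sequences

Let $\rho^\cup$ be the rearrangement of $\rho(\cdot)$ that is symmetric about $1/2$ and nondecreasing in $|\tau-1/2|$. It depends on the patients but not on their order. Define
$$L_w(\sigma)=\int_0^1\Big(\frac{V^{3/2}\sqrt{2\tau/\pi}}{m(\tau)}-w\,\rho(\tau)\alpha(\tau)\Big)d\tau .$$
This is a transportation cost: each patient is charged according to his or her own location only.

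**Theorem 2** *Let the durations be independent, with symmetric centered laws in $\mathcal F$, and let $n\to\infty$.*

*(a) Uniformly in $w\ge0$,*
$$\min_\sigma TC_w=w\sqrt{2V/\pi}+\min_\sigma L_w+o(n^{3/2}+w),$$
*and every optimal sequence minimizes $L_w$ up to the same error.*

*(b) The minimum expected overtime is*
$$\min_\sigma\mathbb EW_{n+1}=\sqrt{\frac{2V}\pi}-\int_0^1\frac{\rho^\cup(\tau)}{\pi\sqrt{\tau(1-\tau)}}\,d\tau+o(1).$$

*(c) If $w/n^{3/2}\to\infty$, every optimal sequence satisfies $\int_0^1|\rho-\rho^\cup|\,d\tau\to0$.*

**Proof.** **Step 1: regrouping.** By compactness, we can partition $\mathcal F$ into $o(\sqrt n)$ cells of diameter $o(1)$. Cut any sequence into windows of $\lceil\sqrt n\rceil$ patients and sort each window by cell. The result is slowly varying.

This operation rearranges $[0,1]$ by a measure-preserving map that moves points by $O(n^{-1/2})$. Since $\alpha$ is integrable and $\rho$ is bounded, $J$ changes by $o(1)$. Likewise $L_w$ changes by $o(n^{3/2}+w)$.

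**Step 2: part (a).** Theorem 1(a), applied to each initial segment, gives
$$\sum_{i\le n}\mathbb EW_i=V^{3/2}\int_0^1\frac{\sqrt{2\tau/\pi}}{m(\tau)}\,d\tau+O(n).$$
By Theorem 1(c), every sequence has $TC_w\ge w\sqrt{2V/\pi}+L_w-o(n^{3/2}+w)$. By Theorem 1(b), a regrouped minimizer of $L_w$ attains this bound.

**Step 3: parts (b) and (c).** For a level $y$, let $E=\{\rho>y\}$. The set $E^*=\{\rho^\cup>y\}$ has the same measure, and equals $\{|\tau-\frac12|>x_0\}$ for some $x_0$, up to a null set. Put $\eta(y)=|E^*\setminus E|$. For $x\ge x_0$ we have $\alpha(\frac12+x)-\alpha(\frac12+x_0)\ge(x-x_0)^2$. Hence $\int_{E^*}\alpha-\int_E\alpha\ge\eta(y)^3/12$. Integrating over $y$ and using Hölder's inequality,
$$\Big(\int|\rho-\rho^\cup|\Big)^3\le C\Big(\int\rho^\cup\alpha-J(\sigma)\Big). \tag{7}$$

Now take the patients in decreasing order of $\rho$ and fill the session from both ends, always adding to the end that holds less variance. Every set $\{\rho>y\}$ then consists of two end intervals whose lengths differ by $O(1/n)$. Together with (7), this gives $\max_\sigma J=\int\rho^\cup\alpha+o(1)$. Part (b) follows from Theorem 1 and Step 1.

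If $w/n^{3/2}\to\infty$, part (a) shows that optimal sequences maximize $J$ up to $o(1)$. Then (7) gives (c). ∎

**Remark 1** In a symmetric scale family, part (c) is the conjectured U-shape in asymptotic form. Across families, variance can mislead. Let one class deviate by $\pm1$ with equal probability. Let another deviate by $\pm2$ with probability $1/16$ each, and by $0$ otherwise. The second class has half the variance but twice the index, so it belongs at the two ends.

The next result covers a clinic with "repeat" and "new" patients. It shows that the exponent $3/2$ cannot be lowered.

**Corollary 1** *Consider two fixed symmetric classes in $\mathcal F$, with variances $m'<m''$ and indices $\rho'<\rho''$. Suppose that the first class holds a share of $V$ tending to $\theta\in(0,1)$, and that $w/V^{3/2}\to\gamma\in[0,\infty]$. In every optimal sequence, apart from $o(n)$ patients, the first class occupies $[x,x+\theta]$. Here $x=0$ if $\gamma=0$, and $x=(1-\theta)/2$ if $\gamma=\infty$. Otherwise $x$ is the unique root of $D(x)=D(x+\theta)$, where*
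$$D(\tau)=\Big(\frac1{m'}-\frac1{m''}\Big)\sqrt{\frac{2\tau}\pi}+\gamma(\rho''-\rho')\,\alpha(\tau).$$

**Proof.** The case $\gamma=\infty$ is Theorem 2(c). Otherwise, by Theorem 2(a), the set $E$ occupied by the first class has $\int_ED$ at most $o(1)$ above the minimum over intervals of length $\theta$.

If $\gamma=0$, then $D$ is strictly increasing. If $\gamma>0$, then $\sqrt\tau D'(\tau)$ is a positive constant plus a positive multiple of $(2\tau-1)\tau^{-1}(1-\tau)^{-3/2}$. The latter increases from $-\infty$ to $0$ on $(0,\frac12]$ and is positive afterwards. So $D$ strictly decreases and then strictly increases, and it is infinite at both ends.

In both cases the sublevel set of $D$ of measure $\theta$ is $[x,x+\theta]$, and $E$ converges to it in measure. ∎

### 5.2 An Exact U-Shape Theorem

For one symmetric family we can dispense with asymptotics altogether.

**Theorem 3** *Let the $Z_i$ be independent, with Laplace densities $e^{-|z|/a_i}/(2a_i)$ and arbitrary $a_i>0$. For every $n$, every sequence that minimizes expected overtime is U-shaped. Hence every optimal sequence is U-shaped when $w$ is large enough.*

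The proof, in Appendix I, improves any other sequence by moving a single patient.

## 6 Counterexamples

### 6.1 Skewed Durations

Take $N$ patients with $Z_i=a_i\xi_i$, where $a_i>0$ and the $\xi_i$ are independent copies of a centered variable $\xi$ with a density. Let $\nu$ be the almost surely unique minimizer of $S_j$ over $0\le j\le N$. The overtime is $S_N-S_\nu$.

Inserting a patient with deviation $\varepsilon\xi_0$ after position $j$ changes the overtime at rate $\xi_01_{\nu<j}+\xi_0^+1_{\nu=j}$ as $\varepsilon\downarrow0$. Reducing $a_i$ by $\varepsilon$ changes it at rate $-\xi_i1_{\nu<i}$. The two rates add. By dominated convergence, the respective changes in expectation are
$$\varepsilon\,p_j\,\mathbb E\xi^++o(\varepsilon)\quad\text{and}\quad-\varepsilon\beta_i+o(\varepsilon),\qquad p_j=\mathbb P(\nu=j),\quad\beta_i=\mathbb E[\xi_i;\nu<i]. \tag{8}$$
So an almost deterministic patient belongs where $p_j$ is smallest, and a slightly less variable patient belongs where $\beta_i$ is largest. Skewness separates these two places.

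**Example 1** Let $N=4$, with exponential durations of mean one. A step of the walk, restricted to $x>0$, maps the density $q(x)e^{-x}$ to $e^{-1-x}\int_0^{x+1}q$. It follows that $b_l=\mathbb P(S_1,\dots,S_l>0)=l^le^{-l}/l!$. The values of $M(i,l)=\mathbb E[Z_i;\,S_1,\dots,S_l>0]$ are as follows.

| $e^lM(i,l)$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| $l=1$ | $1$ | | | |
| $l=2$ | $5/2$ | $1/2$ | | |
| $l=3$ | $37/6$ | $5/3$ | $2/3$ | |
| $l=4$ | $123/8$ | $113/24$ | $59/24$ | $9/8$ |

Conditioning on $\nu$ gives $p_j=f_j(0)\,b_{4-j}$ and $\beta_i=\sum_{j<i}f_j(0)M(i-j,4-j)$. The numbers $f_j(0)$ are determined by $\sum_{j\le l}f_j(0)b_{l-j}=1$ for $l\ge0$. To four decimals,
$$(p_0,\dots,p_4)=(.1954,\ .1416,\ .1345,\ .1553,\ .3733),$$
$$(\beta_1,\dots,\beta_4)=(.2816,\ .2803,\ .2656,\ .2305).$$
In particular, $\beta_1-\beta_2=(101-37e)/(6e^4)>0$.

Now take five exponential patients with means $\varepsilon,1-\varepsilon,1,1,1$. By (8), for small $\varepsilon$ the only order of the means that minimizes expected overtime is
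$$(1-\varepsilon,\ 1,\ \varepsilon,\ 1,\ 1).$$
It is not U-shaped.

The same phenomenon occurs under any nonzero skewness.

**Theorem 4** *Let $\xi$ have a density, mean zero, a finite fourth moment and $\mathbb E\xi^3\ne0$. For every large $n$ there are scales $a_1,\dots,a_n>0$ such that, for independent deviations $a_i\xi_i$ and all large $w$, no optimal sequence is U-shaped.*

The proof is in Appendix II.

### 6.2 The Mean–Covariance Model

Kong et al. evaluate a sequence by its worst expected cost over all nonnegative durations with given means and covariances.

**Theorem 5** *In that model, take four uncorrelated patients with mean $1$ and standard deviations $0.1$, $5$, $7$ and $40$. For every $w\ge10^4$, the unique optimal order of the standard deviations is $(5,\,7,\,0.1,\,40)$, which is not U-shaped.*

**Proof.** Label the patients $0,1,2,3$ by increasing variance, and let $U_0,\dots,U_3$ be their durations. Put $X=1-U_0$ and $q_j=1/\mathbb EU_j^2$, so that $(q_1,q_2,q_3)=(\frac1{26},\frac1{50},\frac1{1601})$. Let $c=3-3q_1-2q_2$.

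The expected overtime equals the expected total idle time $\mathbb EI$. Here $I$ is the largest initial partial sum of the variables $1-U_j$, taken in the booked order.

**Step 1: an upper bound for the order $(1,2,0,3)$.** Since $U_3\ge0$,
$$3-I\ge\min\{3,\ 2+U_1,\ 1+U_1+U_2,\ U_1+U_2-X\}.$$
Put $y=q_1U_1$ and $z=q_1U_1+q_2U_2$, and define
$$P=3-(1-y)^2-(1-z)^2-(1-z+X/2)^2 .$$
Apply $(1-t)^2\ge1-2t$ to the first zero, one, two or three squares, and drop the rest. Since $6q_1\le1$ and $4q_2\le1$, this shows that $P$ is at most each term of the minimum.

The moment conditions give $\mathbb EP=3q_1+2q_2-4q_1q_2-0.0025$. Thus $\mathbb EI<c+0.0056$ for every admissible distribution.

**Step 2: a lower bound for the other orders.** Let $U_1,U_2,U_3$ be independent, with $U_j=1/q_j$ with probability $q_j$ and $U_j=0$ otherwise. Let $\Gamma$ be an event determined by them, with $\mathbb P(\Gamma)\ge1/52$. Put $X=\pm0.1/\sqrt{\mathbb P(\Gamma)}$ on $\Gamma$, with an independent fair sign, and $X=0$ elsewhere. Then $|X|<1$, and the distribution is admissible.

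Stop the partial sum just before the first of the patients $1,2,3$ whose duration is positive, or at the end if there is none. If these patients are booked in the order $(i,j,k)$, this gives
$$\mathbb EI\ge3-3q_i-2q_j-q_k .$$
If $(i,j,k)\ne(1,2,3)$, the right side is at least $c-q_3+\min\{q_1-q_2,\,q_2-q_3\}>c+0.017$.

Otherwise patient $0$ is first, second or last. Let $\Gamma$ be the event that the stopped sum ends with patient $0$. Its probability is at least $(1-q_1)q_2=1/52$. On $\Gamma$ we may omit that last term when it is negative, so
$$\mathbb EI\ge c-q_3+\mathbb EX^+\ge c-q_3+0.05/\sqrt{52}>c+0.0063 .$$

The worst-case overtimes therefore differ by more than $0.0007$. The expected total waiting time always lies between $0$ and $1+2+3=6$. The claim follows for $w\ge10^4$. ∎

## 7 Conclusion

With mean-based slots and independent durations in $\mathcal F$, the order changes the expected overtime only by a bounded amount. For symmetric durations, the best attainable amount is an arcsine average of overshoot indices. It determines the shape of the optimal sequence once the overtime cost is much larger than $n^{3/2}$. The U-shape conjecture is true asymptotically for symmetric scale families and exactly for the Laplace family. It is false for skewed scale families and in the mean–covariance model.

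Some questions remain. We do not know whether the exact U-shape holds for normal durations. For skewed laws, Theorem 1 evaluates slowly varying sequences but does not exclude gains from interleaving. The example in Theorem 5 has large coefficients of variation, and does not decide the mean–covariance model when these are small.

## Appendix I. Proof of Theorem 3

**Reduction.** Take a sequence that is not U-shaped. Repeatedly remove an end patient whose scale is largest among those left. This process must get stuck, since otherwise the sequence would be U-shaped. The list of scales therefore has the form
$$(\text{left part},\ a_1,\dots,a_p,\ b,\ c_q,\dots,c_1,\ \text{right part}),$$
where all $a_j,c_j\le b$ and $a_1,c_1<b$. The outer parts may be empty, and all their scales are at least $b$. We show that moving $b$ to one of the two ends of the middle block strictly reduces expected overtime.

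Write $T_a$ for the operator of the Laplace law of scale $a$. For functions that are a constant plus a bounded integrable function, put
$$[h,k]=\int_0^\infty\big(hk-h(\infty)k(\infty)\big)\,dx ,$$
where $h(\infty)$ denotes the constant.

For any position $j$, we have $\mathbb EW_{n+1}=\mathbb E\max_k(S_j-S_k)$. The maxima over $k\le j$ and over $k\ge j$ are independent. Hence $\mathbb EW_{n+1}=-[f_j,g_j]$, where $g_j$ is the analogue of $f_j$ for the patients $n,n-1,\dots,j+1$. In particular, reversing a sequence does not change its expected overtime.

Let $f$ and $g$ be the distribution functions generated in this way by the left and right parts. Put $B=T_b$, $\mathbf A=T_{a_p}\cdots T_{a_1}$ and $\mathbf C=T_{c_q}\cdots T_{c_1}$. Moving $b$ in front of $a_1$ saves
$$\Delta=[\mathbf ABf,\mathbf Cg]-[\mathbf Af,B\mathbf Cg].$$

**A commuting family.** Let $R_a=(1-a^2\,d^2/dx^2)^{-1}$, with the boundary condition $y(0)=b\,y'(0)$. Its kernel is
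$$\frac1{2a}\Big(e^{-|x-y|/a}+\frac{b-a}{b+a}\,e^{-(x+y)/a}\Big)>0 .$$
The operators $R_a$ commute, since they are resolvents of a single operator, and $R_b=B$. Both $R_a$ and $T_a$ are symmetric for $[\cdot,\cdot]$, by Fubini's theorem.

Let $e_a(x)=e^{-x/a}$. The kernel shows that $(R_ah)(0)$ is a positive multiple of $\int he_a$, and that
$$R_ah-T_ah=\frac{b-a}{2b}\,(R_ah)(0)\,e_a. \tag{9}$$
For a list $S$ of scales, write $R_S=\prod_{a\in S}R_a$. Let $A=(a_1,\dots,a_p)$ and $C=(c_1,\dots,c_q)$.

Let $\mathcal K$ be the set of nonzero nonnegative combinations of the functions $R_S1$ and $R_Se_a$. By (9), $T_a$ preserves $\mathcal K$ when $a\ge b$. Hence $f,g\in\mathcal K$.

We expand in the eigenfunctions $\cos sx+(\sin sx)/(bs)$, $s>0$. For $h\in\mathcal K$ this gives
$$h(0)=\int_0^\infty\hat h\,d\mu,\qquad d\mu=\frac2\pi\,\frac{b^2s^2}{1+b^2s^2}\,ds,$$
where
$$\hat e_a=\frac{a(1+a/b)}{1+a^2s^2},\qquad\hat1=\frac1{bs^2},\qquad\widehat{R_ah}=\frac{\hat h}{1+a^2s^2}.$$
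The case of the constant function follows by letting $a\to\infty$ in $e_a$. Thus $\hat h$ is positive and decreasing for every $h\in\mathcal K$.

Put $\zeta(h)=(Bh)(0)/h(0)$. This is the average of the decreasing function $(1+b^2s^2)^{-1}$ under the weight $\hat h\,d\mu$. By Chebyshev's covariance inequality,
$$\zeta(h_2)\ge\zeta(h_1)\quad\text{if }\hat h_2/\hat h_1\text{ is nonincreasing}, \tag{10}$$
with strict inequality if the ratio is strictly decreasing.

**The comparison.** Reversing the sequence if necessary, assume that $z:=\zeta(R_Af)\le\zeta(R_Cg)$. Put $D=B-z$ and $\mathbf M=R_A-\mathbf A$. We may replace $B$ by $D$ in $\Delta$. Since $D$ is symmetric and commutes with $R_A$,
$$\Delta=[\mathbf Mf,D\mathbf Cg]-[\mathbf MDf,\mathbf Cg]. \tag{11}$$
There are two telescoping expansions:
$$\mathbf M=\sum_jT_{a_p}\cdots T_{a_{j+1}}(R_{a_j}-T_{a_j})R_{a_{j-1}}\cdots R_{a_1}, \tag{12}$$
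$$\mathbf M=\sum_jR_{a_p}\cdots R_{a_{j+1}}(R_{a_j}-T_{a_j})T_{a_{j-1}}\cdots T_{a_1}. \tag{13}$$

By (10), $\zeta(R_{a_j}\cdots R_{a_1}f)\le z$. That is, $(R_{a_j}\cdots R_{a_1}Df)(0)\le0$ for every $j$. Then (9) and (12) give $\mathbf MDf\le0$ pointwise. The second bracket in (11) is therefore nonpositive.

By (9) and (13), the first bracket is a nonnegative combination of the numbers $(R_SD\mathbf Cg)(0)$, with $S=(a_j,\dots,a_p)$. The coefficient for $j=1$ is positive, since $a_1<b$. It remains to show that these numbers are positive.

The analogue of (13) for $\mathbf C$ gives
$$R_S\mathbf Cg=h-\sum_l\theta_lh_l,\qquad h=R_SR_Cg,\quad h_l=R_SR_{c_q}\cdots R_{c_{l+1}}e_{c_l},\quad\theta_l\ge0 .$$
The ratio $\hat h/\hat h_l$ is proportional to $\hat g\prod_{i<l}(1+c_i^2s^2)^{-1}$, which is decreasing. So $\zeta(h_l)\le\zeta(h)$. Also $\zeta(h)>\zeta(R_Cg)\ge z$, because $S$ is nonempty. Since $(R_S\mathbf Cg)(0)>0$, we get
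$$(BR_S\mathbf Cg)(0)=\zeta(h)h(0)-\sum_l\theta_l\zeta(h_l)h_l(0)\ge\zeta(h)\,(R_S\mathbf Cg)(0)>z\,(R_S\mathbf Cg)(0).$$
Hence $\Delta>0$. ∎

## Appendix II. Proof of Theorem 4

Normalize $\mathbb E\xi^2=1$ and put $\kappa=\mathbb E\xi^3$. Choose $K$ so that the laws of $\pm a\xi$ lie in $\mathcal F$ for $\frac12\le a\le1$. Let $\rho_0$ and $\rho_1$ be the indices of $\xi$ and $-\xi$.

For identical patients, the expected overtime is the same under $\xi$ and $-\xi$. Indeed, it equals the expected total idle time $\mathbb E\max_k(-S_k)$. Theorem 1(b) then gives $\rho_0+\kappa/6=\rho_1-\kappa/6$.

Consequently, a sequence with scale profile $a(\tau)$ has $J=\int a\psi$, where
$$\psi(\tau)=\big((1-\tau)\rho_0+\tau\rho_1\big)\alpha(\tau)=\frac1\pi\Big(\rho_0\sqrt{\frac{1-\tau}\tau}+\rho_1\sqrt{\frac\tau{1-\tau}}\Big).$$
This function strictly decreases up to $\tau^*=\rho_0/(\rho_0+\rho_1)$ and strictly increases afterwards. Since $\kappa\ne0$, we have $\tau^*\ne\frac12$.

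Choose $\theta>0$ so that $Q=[\tau^*-2\theta,\tau^*+2\theta]$ lies in $(0,1)\setminus\{\frac12\}$. Then choose $\eta\in(0,1)$ with
$$(1-\eta)^2\min_Q\alpha>(1+\eta)^2\alpha(\tfrac12).$$

**Step 1: the smallest $p_j$ lies outside $Q$.** Consider any sequence of $N=n-1$ patients with scales in $[s,1]$. We have $p_j=f_j(0)\,g_j(0)$, where $g_j$ is the analogue of $f_j$ for $-Z_N,\dots,-Z_{j+1}$.

Let $\gamma_0=T_\xi^l\iota(0)$ and $\gamma_1=T_{-\xi}^l\iota(0)$. Both are at least $\mathbb E\xi^+>0$ for every $l\ge1$, because $T\iota\ge\iota$. Fix $l$ so large that the term $Cl^{-1/2}$ in Proposition 2 is below $\eta\,\mathbb E\xi^+/3$.

The quantity $T_1\cdots T_l\iota(0)=\mathbb E[-S_l;\,S_1,\dots,S_l\le0]$ is continuous in the $l$ scales, as $\xi$ has a density. Fix $s\in[\frac12,1)$ so close to $1$ that this quantity, and its counterpart for $-\xi$, vary by less than $\eta\,\mathbb E\xi^+/3$ on $[s,1]^l$.

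For large $N$, Proposition 2 at $x=0$ now gives
$$(1-\eta)^2\le\frac{Vp_j}{2\gamma_0\gamma_1\,\alpha(t_j/V)}\le(1+\eta)^2 .$$
This holds uniformly over the sequences and over $t_j/V$ in a fixed compact subset of $(0,1)$. By the choice of $\eta$, no $j$ with $t_j/V\in Q$ minimizes $p_j$.

**Step 2: a U-shaped optimum would put it inside $Q$.** Give $\lfloor\theta N\rfloor$ of the $N$ patients scale $s$, and the others scale $1$. Add one patient of scale $\varepsilon$. Suppose that some U-shaped sequence minimizes expected overtime for arbitrarily small $\varepsilon$. Passing to a subsequence, we may assume that it is always the same sequence.

Delete the added patient. By (8), the remaining order minimizes expected overtime among the $N$ patients, and the position $j$ of the deleted patient minimizes $p_j$. By the U-shape, the patients of scale $s$ form a single block, and $j$ lies in that block or at its boundary.

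Sequences with a single such block are slowly varying, and they satisfy
$$J=\int_0^1\psi-(1-s)\int_{\text{block}}\psi .$$
By Theorem 1(b), the block minimizes $\int_{\text{block}}\psi$ up to $o(1)$ among intervals of its length. That length converges to a number in $(0,\theta]$. The minimizing interval of that length is unique and contains $\tau^*$. For large $N$ the block therefore lies in $Q$, which contradicts Step 1.

Hence, for large $N$ and all small $\varepsilon$, no minimizer of expected overtime is U-shaped. ∎
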